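# THE CONVEX LIMIT OF THE OPTIMAL THICKNESS PROBLEM FOR A PLATE WITH AN OBSTACLE

Claude

*Autonomous unpublished manuscript*

We study the control of a Kirchhoff plate over an obstacle by its thickness $e$. Bock and Lovíšek [2] proved that an optimal thickness exists under the constraints $e\ge m>0$, $\|e\|^2_{H^2}\le M$. They asked for information about the set of optimal controls and identified the lack of convexity as the difficulty.

We show that the problem becomes convex as $M\to\infty$. For a nonpositive obstacle, the $H^2$-closure of the attainable deflections consists of all admissible functions which satisfy one scalar energy inequality. For a continuous obstacle which is positive somewhere, their $L_2$-closure consists of all functions above the obstacle (Theorem 1). In both cases the $L_2$-optimal deflections converge to the projection of the target onto this convex set (Theorem 4), although the optimal thicknesses can form a continuum.

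We also determine all weak limits of the Green operators of plates with $e\ge m$ (Theorem 2). All these limits are reached by adding to the thickness $m$ ribs which are arbitrarily small in $H^s$, $s<1/6$, and in $L_p$, $p<3$. For the clamped plate both exponents are sharp (Theorem 3).

Optimality conditions for plates with an obstacle were given in [15], and nonuniqueness in tracking problems with a control cost was studied in [10]. Ribs were observed numerically in [9]. A relaxation for uniformly bounded thicknesses varying in one direction can be found in [4].

The closest earlier result is the theorem of Camar-Eddine and Seppecher [7], by which three-dimensional elastic energies approximate every nonnegative lower semicontinuous quadratic functional vanishing on rigid motions. We borrow from it the reduction to finite balanced systems of forces. In the plane, scalar second order energies with coefficients bounded from below have only local limits [6], while stiff elastic fibres can produce terms of higher order [5].

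The idea of building materials from linkages goes back to [14], and that of confining them to thin walls appears in [13]. Recent constructions of perforated composites are given in [3], [8]. Those papers concern local effective tensors. The linkage constructed below imposes a prescribed nonlocal constraint on the plate and, in the limit, changes nothing else.

## 1. The Closure Theorem

Let $\Omega\subset R^2$ be a bounded connected Lipschitz domain. Let $V$ be a closed subspace of $H^2(\Omega)$ which contains $H^2_0(\Omega)$ and no nonzero affine function. This covers all combinations of clamped, simply supported and free edges which exclude rigid motions. The pairing of $V^*$ with $V$ is written $[\cdot,\cdot]$.

We fix $m>0$, $\kappa>0$, $\mu\in(0,1)$. For $e$ in $\mathscr E=\{e\in L_\infty(\Omega): e\ge m\}$ we put

$$(1)\qquad a_e(v)=\int_\Omega e^3Q(D^2v)\,dx,\qquad Q(\xi)=\kappa\big((1-\mu)|\xi|^2+\mu(\operatorname{tr}\xi)^2\big).$$

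Let $A(e):V\to V^*$ be the symmetric operator with $[A(e)v,v]=a_e(v)$. We give $V$ the equivalent Hilbert norm $\|v\|=a_m(v)^{1/2}$, with scalar product $(\cdot,\cdot)$. The space $V$ is imbedded continuously in $C^{0,1/2}(\bar\Omega)$ and compactly in $C(\bar\Omega)$.

Let $f\in V^*$, and let $\varphi$ be a measurable obstacle for which

$$(2)\qquad K=\{v\in V: v\ge\varphi\ \text{a.e. in }\Omega\}$$

is nonempty. The deflection $u(e)\in K$ is the unique solution of

$$(3)\qquad [A(e)u(e)-f,\ v-u(e)]\ge0\quad\text{for all } v\in K.$$

Equivalently, it minimizes $F_e(v)=\frac12a_e(v)-[f,v]$ on $K$.

Let $\mathscr H$ be a Hilbert space, $\mathscr C\in L(V,\mathscr H)$, $z_d\in\mathscr H$ and

$$(4)\qquad U_{ad}(M)=\{e\in H^2(\Omega): e\ge m,\ \|e\|^2_{H^2(\Omega)}\le M\},\qquad M\ge m^2|\Omega|.$$

**Problem $P_M$.** Minimize over $U_{ad}(M)$ the functional

$$(5)\qquad J(e)=\|\mathscr Cu(e)-z_d\|^2_{\mathscr H}.$$

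By [2, Theorem 1], the set $X_M$ of its solutions is nonempty.

We fix $s\in[0,1/6)$ and $p\in[1,3)$, and write $\|g\|_{s,p}=\|g\|_{H^s(R^2)}+\|g\|_{L_p}$. We define

$$(6)\qquad \mathscr E_\varepsilon=\{m+g:\ g\in C_0^\infty(\Omega),\ g\ge0,\ \|g\|_{s,p}\le\varepsilon\},$$

$$(7)\qquad K_0=\{v\in K: a_m(v)\le[f,v]\},\qquad K_1=\{v\in K: tv\notin K\text{ for all }t<1\}.$$

Each element of $\mathscr E_\varepsilon$ belongs to $U_{ad}(M)$ for large $M$. The set $K_0$ is the intersection of $K$ with a closed ball of $V$.

**Theorem 1.** *For every $\varepsilon>0$ the sets $u(\mathscr E_\varepsilon)$, $u(\mathscr E)$ and $K_0\cup K_1$ have the same closure in $V$.*

*(a) If $\varphi\le0$, this closure is the convex set $K_0$.*

*(b) If $\varphi$ is continuous in $\Omega$ and positive at some point, the closure of each of the three sets in $L_2(\Omega)$ is $\{v\in L_2(\Omega): v\ge\varphi\}$.*

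The thicknesses in the proof are built from ribs. Let $\Sigma\subset\Omega$ be a finite union of closed segments and $\Sigma_r$ its $r$-neighbourhood. For small $r$ we choose $\theta_r\in C_0^\infty(\Sigma_{3r})$ with $0\le\theta_r\le1$, $\theta_r=1$ on $\Sigma_r$ and $|\nabla\theta_r|\le C/r$. The *rib along* $\Sigma$ is $g_r=r^{-1/3}|\log r|\,\theta_r$.

Since $|\Sigma_{3r}|\le Cr$, we have $\|\theta_r\|_{L_p}\le Cr^{1/p}$. Interpolation between $L_2$ and $H^1$ gives $\|\theta_r\|_{H^s}\le Cr^{1/2-s}$. Therefore

$$(8)\qquad \lim_{r\to0}\|g_r\|_{s,p}=0,\qquad a_{m+g_r}(v)\ge\frac{|\log r|^3}{r}\int_{\Sigma_r}Q(D^2v)\,dx.$$

The following lemma, proved in Section 2, says that ribs can confine the plate to any finite-dimensional space of deflections without stiffening it on that space.

**Lemma 1.** *Let $W\subset V$ be a finite-dimensional subspace and $P$ the orthogonal projection onto $W$. Let $\varepsilon>0$, and let $\beta$ be a positive continuous function on $\Omega$. There are $m+g\in\mathscr E_\varepsilon$ and a linear map $w\mapsto\tilde w$ from $W$ to $V$ such that*

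$$(9)\qquad \|\tilde w-w\|\le\varepsilon\|w\|,\qquad |\tilde w-w|\le\beta\|w\|\ \text{ in }\Omega,$$

$$(10)\qquad D^2\tilde w=0\ \text{ on }\{g>0\},$$

$$(11)\qquad \|v-Pv\|_{L_2}\le\varepsilon\,a_{m+g}(v)^{1/2}\quad\text{for all }v\in V.$$

**Proof of Theorem 1.** Let $u=u(e)\notin K_1$. Inserting in (3) an element $tu\in K$ with $t<1$, we get $a_m(u)\le a_e(u)\le[f,u]$. Thus $u(\mathscr E)\subset K_0\cup K_1$.

For the converse, let $e_0\in\mathscr E$, and suppose that $w\in K$ minimizes $F_{e_0}$ on $K\cap\operatorname{span}\{w\}$. We claim that there are $m+g_n\in\mathscr E_{1/n}$ with

$$(12)\qquad u(e_0+g_n)\to w\quad\text{(strongly in }V).$$

Take $\beta\in H_0^2(\Omega)$ positive in $\Omega$, for instance a convergent series of nonnegative test functions. Put $w_n=w+\beta/n$ if $w\ne0$, and $w_n=0$ if $w=0$. Lemma 1, applied to $\operatorname{span}\{w_n\}$ and a small multiple of $\beta$, gives $m+g_n\in\mathscr E_{1/n}$ and $\tilde w_n$ with $\tilde w_n\to w$ and $\tilde w_n\ge w$. In particular $\tilde w_n\in K$.

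Let $e_n=e_0+g_n$ and $u_n=u(e_n)$. By (10),

$$(13)\qquad F_{e_0}(u_n)\le F_{e_n}(u_n)\le F_{e_n}(\tilde w_n)=F_{e_0}(\tilde w_n)\to F_{e_0}(w).$$

Hence $a_{e_n}(u_n)$ is bounded. The projections onto $\operatorname{span}\{w_n\}$ converge in norm to the projection onto $\operatorname{span}\{w\}$. By (11), every weak cluster point of $(u_n)$ therefore lies in $K\cap\operatorname{span}\{w\}$. It equals $w$, by (13) and the weak lower semicontinuity and strict convexity of $F_{e_0}$. Now (13) gives $a_{e_0}(u_n)\to a_{e_0}(w)$, and (12) follows.

Let $w\in K_0\cup K_1$. If $a_m(w)=[f,w]$, then $t=1$ minimizes $F_m(tw)$ on $R$. If $a_m(w)>[f,w]$, then $w\in K_1$, and $t=1$ minimizes $F_m(tw)$ on $[1,\infty)$. In both cases (12) applies with $e_0=m$.

If $a_m(w)<[f,w]$, then $w\neq0$, so $D^2w\ne0$. By the theorems of Fubini and Lebesgue there is a horizontal segment $\Sigma\subset\Omega$ with
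$$\liminf_{r\to0}\ r^{-1}\int_{\Sigma_r}Q(D^2w)\,dx>0.$$
By (8), for small $r$ we have $m+g_r\in\mathscr E_{\varepsilon/2}$ and $a_{m+g_r}(w)>[f,w]$. For some $\tau\in(0,1)$ the thickness $e_0=m+\tau g_r$ satisfies $a_{e_0}(w)=[f,w]$, and (12) applies again. This proves that the three closures coincide.

If $\varphi\le0$, then $0\in K$ and $K_1$ is empty. This gives (a).

To prove (b), let $\varphi(x_0)>0$ and $v\in K$. Take a test function $\zeta$ with $0\le\zeta\le1$ and $\zeta(x_0)=1$, supported in a small disc on which $\varphi>0$. Let $\tau\in[0,v(x_0)]$ be the largest number with $v-\tau\zeta\in K$. Then $v-\tau\zeta$ touches $\varphi$ at a point where $\varphi>0$, so it belongs to $K_1$. Shrinking the disc, we see that $K_1$ is $L_2$-dense in $K$.

It remains to approximate a function $z\in L_2(\Omega)$, $z\ge\varphi$, by elements of $K$. Let $v\in K$, $c>0$ and $\chi\in C_0^\infty(\Omega)$, $0\le\chi\le1$. For a sufficiently fine mollification $z'$ of $z$, the function $\chi(z'+c)+(1-\chi)v$ belongs to $K$. These functions approximate $z$. ∎

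## 2. The Chain of Ribs

**Proof of Lemma 1.**

*Step 1. Reduction to point forces.* Let $(\psi_j)$ be an orthonormal basis of the orthogonal complement of $W$. The imbedding of $V$ in $L_2$ is compact. Hence there are $k$ and $C_0$ such that

$$(14)\qquad \|v-Pv\|_{L_2}\le\frac\varepsilon2\|v\|+C_0\sum_{j=1}^k|(v,\psi_j)|\quad\text{for all }v\in V.$$

Call a finitely supported signed measure on $\Omega$ *balanced* if it annihilates $W$ and all affine functions. The balanced measures whose supports avoid a given finite set are dense in the annihilator of $W$ in $V^*$. Indeed, let all of them vanish on some $v\in V$. By linear algebra and continuity, $v=w+\ell$ with $w\in W$ and $\ell$ affine. Then $\ell\in V$, so $\ell=0$. The density now follows from the Hahn–Banach theorem.

We may thus approximate the functionals $(\cdot,\psi_j)$, $j\le k$, as closely as we wish by balanced measures $\lambda^1,\dots,\lambda^k$ with disjoint supports. We fix these measures and discard those which are zero. In view of (14), it suffices to obtain (9), (10) and

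$$(15)\qquad |\lambda^j(v)|\le\varepsilon' a_{m+g}(v)^{1/2}\quad\text{for all }v\in V\text{ and all } j,$$

where $\varepsilon'>0$ is prescribed.

Let $\lambda^j$ have $n_j$ atoms. There are smooth imbeddings $\Phi_j:(R/Z)\times(-1,1)\to\Omega$ with disjoint images such that these atoms are the points $\Phi_j(l/n_j,0)$, $0\le l<n_j$. To get them, take disjoint round annuli in $\Omega$ with equally spaced marked points, and move these points to the atoms by a diffeomorphism of $\Omega$. This is possible because the diffeomorphisms of a connected surface act transitively on ordered $n$-tuples of distinct points. Put $\Gamma_j=\Phi_j((R/Z)\times\{0\})$.

We may assume that the elements of $W$ are smooth near the curves $\Gamma_j$. Indeed, let $w'$ be a mollification of $w$, and replace $w$ by
$$w+\chi(w'-w)+\sum_z(w-w')(z)\,\chi_z .$$
Here $z$ runs through the atoms, $\chi\in C_0^\infty(\Omega)$ equals 1 near the curves, and $\chi_z\in C_0^\infty(\Omega)$ equals 1 at $z$ and 0 at the other atoms. This linear change preserves the values at the atoms, and so the equations $\lambda^j(w)=0$. It has a fixed compact support and is arbitrarily small in $V$, so it can be absorbed in (9).

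The construction below takes place arbitrarily close to $\Gamma_j$. We can therefore treat the curves separately, and we omit the index $j$.

*Step 2. The chain.* Let $N$ be a large multiple of $2n_j$ and $h=1/N$. The positive constants $c$, $C$ and the $O$-symbols below do not depend on $h$ or $i$.

Put $\hat x_i=(i,0)$ for even $i$ and $\hat x_i=(i,1)$ for odd $i$. Let $\hat y_i=(i+\frac12,\frac12)$ be the midpoint of $\hat x_i\hat x_{i+1}$. Let $\hat T_i$ be the trapezoid with vertices $\hat x_i,\hat x_{i+2},\hat y_{i+1},\hat y_i$. Then
$$\hat T_i\cap\hat T_{i+1}=\{\hat y_{i+1}\},\qquad \hat T_i\cap\hat T_{i+2}=\{\hat x_{i+2}\}.$$
At a common vertex the two trapezoids are separated by angles of at least $\pi/4$. All other pairs are at a distance of at least 1.

Let $x_i=\Phi(h\hat x_i)$. The atoms of $\lambda$ are among these points, so $\lambda(v)=\sum_{i=0}^{N-1}\alpha_iv(x_i)$, where $\sum|\alpha_i|$ does not depend on $h$. For $0\le i\le N$ we put $\lambda_i(v)=\sum_{0\le l<i}\alpha_lv(x_l)$ and

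$$(16)\qquad \gamma_i=2+h^2\sum_{0\le l<i}\alpha_l,\qquad y_i=\frac1{\gamma_i}\Big(x_i+x_{i+1}+h^2\sum_{0\le l<i}\alpha_lx_l\Big).$$

As $\lambda$ is balanced, $\gamma_N=\gamma_0$ and $y_N=y_0$. We read the indices of $x_i$, $y_i$, $\gamma_i$ modulo $N$ and call the points $x_i$, $y_i$ *nodes*. Define

$$(17)\qquad I_i(v)=\gamma_iv(y_i)-v(x_i)-v(x_{i+1}).$$

By (16), $I_i(v)=h^2\lambda_i(v)$ for affine $v$. Consequently the functionals

$$(18)\qquad \begin{aligned}R_i(v)&=I_{i+1}(v)-I_i(v)-h^2\alpha_iv(x_i)\\&=\gamma_{i+1}v(y_{i+1})-\gamma_iv(y_i)-v(x_{i+2})+(1-h^2\alpha_i)v(x_i)\end{aligned}$$

vanish on affine functions. Summing along the closed chain, we obtain for every $v$

$$(19)\qquad \sum_{i=0}^{N-1}R_i(v)=-h^2\lambda(v).$$

Let $T_i$ be the convex hull of $x_i,x_{i+2},y_{i+1},y_i$. We have $y_i=\Phi(h\hat y_i)+O(h^2)$. Moreover, $\Phi$ is bi-Lipschitz near the central circle and differs from an affine map by $O(h^2)$ on sets of diameter $O(h)$. Hence, for small $h$, each $T_i$ is a convex quadrilateral with sides comparable to $h$ and with angles bounded away from $0$ and $\pi$. The angular gaps at common vertices also stay bounded below. It follows that, for distinct quadrilaterals and all $x$,

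$$(20)\qquad \operatorname{dist}(x,T_i)+\operatorname{dist}(x,T_l)\ge\begin{cases}c|x-z|&\text{if they have a common vertex }z,\\ ch&\text{otherwise.}\end{cases}$$

Four values at the vertices of $T_i$ are the values of an affine function if and only if they are annihilated by $R_i$. Thus (19) shows that a continuous function which is affine on every $T_i$ satisfies $\lambda(v)=0$. We show next that, in the limit, the chain imposes no other restriction.

*Step 3. Construction of $\tilde w$.* Let $w\in W$, $\|w\|\le1$. Its derivatives up to the second order are bounded by $C$ near $\Gamma$. We define values $\bar w$ at the nodes by

$$(21)\qquad \bar w(x_i)=w(x_i),\qquad I_i(\bar w)=h^2\lambda_i(w).$$

The conditions for $i=0$ and $i=N$ agree because $\lambda(w)=0$. By (18), $R_i(\bar w)=0$. So there is an affine function $\ell_i$ which equals $\bar w$ at the four vertices of $T_i$.

We have $\gamma_i=2+O(h^2)$ and $y_i=\frac12(x_i+x_{i+1})+O(h^2)$. Taylor's formula gives $I_i(w)=O(h^2)$, and hence $\bar w(y_i)-w(y_i)=O(h^2)$. Put
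$$w^*(x)=w(x)+\sum_i\big(\bar w(y_i)-w(y_i)\big)\,\zeta\Big(\frac{x-y_i}h\Big).$$
Here $\zeta$ is a fixed test function with $\zeta(0)=1$. Its support is so small that the terms have disjoint supports, each containing only one node. Then $w^*=\bar w$ at the nodes, $|w^*-w|\le Ch^2$ and $|D^2(w^*-w)|\le C$.

Let $\rho_i(x)$ be the distance from $x$ to the nearest vertex of $T_i$. The function $d_i=\ell_i-w^*$ vanishes at these vertices and has a bounded Hessian near $T_i$. Therefore, within the distance $h$ from $T_i$,

$$(22)\qquad |d_i|\le Ch\rho_i,\qquad|\nabla d_i|\le Ch,\qquad|D^2d_i|\le C.$$

By (20), for a small fixed $c_1$ the sets $\mathscr N_i=\{x:\operatorname{dist}(x,T_i)<c_1\rho_i(x)\}$ are disjoint and lie within the distance $h$ from $T_i$. There are $\chi_i\in C_0^\infty(\mathscr N_i)$ such that
$$\chi_i=1\ \text{ on }T_i\cap\{\rho_i\ge h^9\},\qquad \chi_i=0\ \text{ on }\{\rho_i\le ch^9\},\qquad|D^l\chi_i|\le C\rho_i^{-l}\quad(l=0,1,2).$$
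For example, take
$$\chi_i=\theta(C_1\sigma/\sigma')\big(1-\theta(C_1\sigma'/h^9)\big).$$
Here $\sigma$ and $\sigma'$ are the regularized distances [16, Ch. VI] to $T_i$ and to the set of its vertices, $C_1$ is large, and $\theta$ is smooth, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$.

We define $\tilde w=w^*+\sum_i\chi_id_i$. This function depends linearly on $w$ and equals $\ell_i$ on $T_i\cap\{\rho_i\ge h^9\}$. By (22), $|D^2(\chi_id_i)|\le Ch/\rho_i$, and $ch^9\le\rho_i\le Ch$ on the support of $\chi_i$. The difference $\tilde w-w$ is supported within the distance $Ch$ from $\Gamma$. We conclude that

$$(23)\qquad \|\tilde w-w\|^2\le CNh^2|\log h|=Ch|\log h|,\qquad|\tilde w-w|\le Ch^2.$$

Since $\beta$ has a positive lower bound near $\Gamma$, (9) holds for small $h$.

*Step 4. The ribs.* Shrink $T_i$ about the intersection of its diagonals in the ratio $1-h^7$, and call the result $T_i'$. The vertices move by at most $Ch^8$, and the distance from $T_i'$ to $\partial T_i$ is at least $ch^8$. For small $h$, all the functions $\tilde w$ are therefore affine in a common neighbourhood of $T_i'$.

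Let $R_i'$ be the functional (18) with the same coefficients, evaluated at the vertices of $T_i'$. It also vanishes on affine functions. Hölder continuity gives $|R_i(v)-R_i'(v)|\le Ch^4\|v\|$. By (19),

$$(24)\qquad |\lambda(v)|\le Ch\|v\|+h^{-2}\sum_i|R_i'(v)|\quad\text{for all }v\in V.$$

We now fix $h$ so small that (9) holds and that $Ch\le\varepsilon'/2$ in (24). Let $\Sigma$ be the union of the diagonals of all the $T_i'$.

Interpolate $v$ linearly between the endpoints of each diagonal of $T_i'$, and take the difference of the two interpolants at the crossing point. This functional vanishes on affine functions. Such a functional on the four vertices is unique up to a factor, so $R_i'$ is a multiple of it. Comparing both interpolants with the value of $v$ at the crossing point, we get, for smooth $v$,
$$|R_i'(v)|\le C_h\int_\Sigma|D^2v|\,ds.$$
We apply this to $v(\cdot+y)$ and average over $|y|<r$. The right-hand side becomes at most $C_hr^{-1}\int_{\Sigma_r}|D^2v|\,dx$. Hölder continuity, the Schwarz inequality and approximation by smooth functions now give, for all $v\in V$,

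$$(25)\qquad |R_i'(v)|\le C_h\big(r^{1/2}\|v\|+r^{-1/2}\|D^2v\|_{L_2(\Sigma_r)}\big)\le C_h\big(r^{1/2}+|\log r|^{-3/2}\big)a_{m+g_r}(v)^{1/2}.$$

Here $g_r$ is the rib along $\Sigma$, and we have used (8).

Let $g$ be the sum of these ribs for all the curves. For small $r$ we have $m+g\in\mathscr E_\varepsilon$ by (8), and (10) holds. Finally, (24) and (25) yield (15). ∎

## 3. The Limit Operators

The same ribs control the response of the plate to all loads at once.

**Theorem 2.** *Let $G\in L(V^*,V)$. There are $e_n\in\mathscr E$ with $A(e_n)^{-1}f\rightharpoonup Gf$ in $V$ for every $f\in V^*$ if and only if $G$ is symmetric and*

$$(26)\qquad 0\le[f,Gf]\le[f,A(m)^{-1}f]\quad\text{for all }f\in V^*.$$

*One can then take $e_n\in\mathscr E_{1/n}$.*

*In particular, such a sequence exists for $G=B^{-1}$ whenever $B\in L(V,V^*)$ is symmetric and $B\ge A(m)$. In this case let $f\in V^*$, and let $\varphi\in C(\bar\Omega)$ lie strictly below some element of $V$ on $\bar\Omega$. Then $u(e_n)$ converges weakly to the solution of (3) with $B$ in place of $A(e)$.*

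**Proof.** The condition is necessary because $A(e)$ is symmetric and $A(e)\ge A(m)$.

For sufficiency put $S(e)=A(e)^{-1}A(m)$ and $S=GA(m)$. These are selfadjoint operators on $V$ lying between $0$ and the identity $I$.

Let $P$ be the orthogonal projection onto a finite-dimensional subspace $W$. Let $g_n$ be given by Lemma 1 with $\varepsilon=1/n$. For $y\in V$, the element $S(m+g_n)y$ minimizes $\frac12a_{m+g_n}(v)-(y,v)$ on $V$, while $w=Py$ minimizes $\frac12a_m(v)-(y,v)$ on $W$. Comparison with $\tilde w$, as in (13), shows that $S(m+g_n)y\to Py$.

We now use the dilation argument of Halmos [11]. Let $\Pi_k$ be the projection onto the span $V_k$ of the first $k$ vectors of an orthonormal basis of $V$. Put $S_k=\Pi_kS|_{V_k}$, and choose a linear isometry $\iota:V_k\to V_k^\perp$. Then
$$U_k=S_k^{1/2}+\iota(I-S_k)^{1/2}$$
is an isometry of $V_k$ into $V$. Thus $P_k=U_kU_k^*$ is an orthogonal projection of finite rank, and $\Pi_kP_k\Pi_k=\Pi_kS\Pi_k$. Hence $P_k\to S$ in the weak operator topology. This topology is metrizable on bounded sets, so a diagonal choice gives $e_n\in\mathscr E_{1/n}$ with $S(e_n)\to S$ in it.

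For the last assertion let $u_n=u(e_n)$, and take $v\in V$ with $v>\varphi$ on $\bar\Omega$. The functions $v_n=A(e_n)^{-1}Bv$ converge to $v$ weakly in $V$, hence uniformly. They belong to $K$ for large $n$, and (3) gives
$$\|v_n-u_n\|^2\le a_{e_n}(v_n-u_n)\le[Bv-f,\ v_n-u_n].$$
So $(u_n)$ is bounded, and each weak cluster point $u\in K$ satisfies $[Bv-f,v-u]\ge0$. Such $v$ are dense in $K$, and Minty's lemma identifies $u$. ∎

## 4. The Critical Exponents

**Theorem 3.** *Let $V=H_0^2(\Omega)$, $\varphi\in C(\bar\Omega)$ and $\varphi<0$ on $\partial\Omega$. Let $\mathscr U$ be either $H^{1/6}(\Omega)$ or $L_3(\Omega)$.*

*(a) If $e,e_n\in\mathscr E$ and $e_n-e\to0$ in $\mathscr U$, then $u(e_n)\to u(e)$ in $V$.*

*(b) Let, in addition, $\varphi\le0$ and $K_0\ne\{0\}$. If $\mathscr B\subset\mathscr E$ is bounded in $\mathscr U$, then the point $0\in K_0$ is not in the closure of $u(\mathscr B)$.*

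No common pointwise upper bound on the thicknesses is assumed. Under the assumptions of (b), Theorems 1 and 3 show that the deflections produced by a ball of $H^s$ about $m$, of any positive radius, are dense in $K_0$ if and only if $s<1/6$.

The space $H^{1/6}$ is not contained in $L_3$, and we need two lemmas. The *content* of a set is the infimum of the sums of the radii of countably many discs covering it. The first lemma follows the method of Hedberg [12] and Adams [1].

**Lemma 2.** *For $g\in H^{1/6}(R^2)$ and $L>0$ there is an open set $O$ of content at most $C\|g\|^2_{H^{1/6}}/L$ such that*

$$(27)\qquad \int_{R^2\setminus O}|g|^3dx\le CL^{1/2}\|g\|^2_{H^{1/6}}.$$

**Proof.** Write $g$ as the Bessel potential of order $1/6$ of a function $\omega$ with $\|\omega\|_{L_2}=\|g\|_{H^{1/6}}$. The kernel is bounded by $C|x|^{1/6-2}$. Let $O$ be the set of those $x$ for which $\int_{B(x,r)}\omega^2>Lr$ for some $r>0$. Vitali's covering lemma gives the bound on its content.

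Let $x\notin O$. Then $\int_{B(x,r)}|\omega|\le CL^{1/2}r^{3/2}$ for all $r$. Summing over dyadic annuli, we obtain for every $t>0$
$$|g(x)|\le C\big(t^{1/6}\mathscr M\omega(x)+L^{1/2}t^{-1/3}\big),$$
where $\mathscr M$ is the maximal operator. The choice $t=L/(\mathscr M\omega(x))^2$ gives $|g(x)|^3\le CL^{1/2}(\mathscr M\omega(x))^2$. The maximal theorem yields (27). ∎

Let $\Theta_0(t)=\exp(-1/t)$ for $t>0$ and $\Theta_0(t)=0$ for $t\le0$. Let $\mathscr D$ be the span of the functions $\Theta_0(1-|x-y|^2/r^2)$ with $\bar B(y,r)\subset\Omega$. Mollification and Riemann sums show that $\mathscr D$ is dense in $H_0^2(\Omega)$.

**Lemma 3.** *Let $O_n$ be open sets whose contents tend to zero, and let $v\in\mathscr D$. There are $v_n\to v$ in $H_0^2(\Omega)$ such that $D^2v_n$ is bounded in $L_\infty$ and $D^2v_n=0$ a.e. on $O_n\cap\Omega$.*

**Proof.** Let $\Omega'$ be a disc containing $\bar\Omega$. Let $\mathscr F$ be the set of those $\psi\in C^\infty(\bar\Omega')$ which are limits in $H^2(\Omega')$ of a sequence $\psi_n$, bounded in $W^{2,\infty}(\Omega')$, with $D^2\psi_n=0$ a.e. on $O_n\cap\Omega'$. Such a sequence also converges in $C^1(\bar\Omega')$. The set $\mathscr F$ is a linear space containing the affine functions.

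We show that $\Theta\circ\psi\in\mathscr F$ for $\psi\in\mathscr F$ and $\Theta\in C^\infty(R)$. The $\psi_n$ are uniformly Lipschitz, so $\psi_n(O_n\cap\Omega')$ lies in an open set $Z_n\subset R$ with $|Z_n|\to0$. Define $\Theta_n$ by
$$\Theta_n(0)=\Theta(0),\qquad\Theta_n'(0)=\Theta'(0),\qquad\Theta_n''=\Theta''\,1_{R\setminus Z_n}.$$
Then $\Theta_n\to\Theta$ in $C^1$ on bounded intervals. The Hessians

$$(28)\qquad D^2(\Theta_n\circ\psi_n)=\Theta_n''(\psi_n)\nabla\psi_n\otimes\nabla\psi_n+\Theta_n'(\psi_n)D^2\psi_n$$

are uniformly bounded and vanish a.e. on $O_n\cap\Omega'$. Put $\eta_n(t)=|Z_n\cap(-\infty,t)|$. Integration by parts gives
$$\int_{\Omega'}1_{Z_n}(\psi_n)|\nabla\psi_n|^2dx=\int_{\Omega'}\nabla(\eta_n\circ\psi_n)\cdot\nabla\psi_n\,dx\le C|Z_n|.$$
Together with (28), this shows that $\Theta_n\circ\psi_n\to\Theta\circ\psi$ in $H^2(\Omega')$.

In particular, $\mathscr F$ contains the squares of affine functions, and hence $\psi=1-|x-y|^2/r^2$. Let $\bar B(y,r)\subset\Omega$, and apply the construction with $\Theta=\Theta_0$. Then $\Theta_n=0$ on $(-\infty,0]$, and $\psi_n<0$ on $\bar\Omega'\setminus\Omega$ for large $n$. Thus $\Theta_n\circ\psi_n$ has compact support in $\Omega$. We conclude by linearity, taking $v_n=0$ for the finitely many remaining $n$. ∎

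**Proof of Theorem 3.** The set $K'=\{v\in\mathscr D: v>\varphi\text{ on }\bar\Omega\}$ is dense in $K$. To see this, add to an element of $K$ a small positive function from $H_0^2(\Omega)$ and approximate the sum. We write $u_n=u(e_n)$, and extend functions from $H^{1/6}(\Omega)$ to $R^2$ by a bounded operator.

(a) There are open sets $O_n$ with contents tending to zero such that $\int_{\Omega\setminus O_n}|e_n-e|^3\to0$. We use Lemma 2 with $L=1$, or take $O_n=\emptyset$ if $\mathscr U=L_3$. For $v\in K'$, the functions $v_n$ of Lemma 3 belong to $K$ for large $n$, and $a_{e_n}(v_n)\to a_e(v)$. By density,

$$(29)\qquad \limsup F_{e_n}(u_n)\le F_e(u(e)).$$

Thus $(u_n)$ is bounded. Let $u_n\rightharpoonup u\in K$ along a subsequence. The weights $b_n=\min(e_n,e)^{3/2}$ are uniformly bounded above and away from zero, and they tend to $e^{3/2}$ in measure. Hence $b_nD^2u_n\rightharpoonup e^{3/2}D^2u$ in $L_2$.

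Since $\int Q(b_nD^2u_n)\le a_{e_n}(u_n)$, (29) implies that $u=u(e)$ and that $\int Q(b_nD^2u_n)\to a_e(u)$. So $b_nD^2u_n$ converges strongly. Division by $b_n$ gives $u_n\to u(e)$ in $V$.

(b) Suppose that $e_n\in\mathscr B$ and $u_n\to0$. Choose $L_n\to\infty$ with $L_n^{1/2}\|u_n\|\to0$. By Lemma 2, or trivially if $\mathscr U=L_3$, there are open sets $O_n$ with contents tending to zero and $\int_{\Omega\setminus O_n}e_n^3\le CL_n^{1/2}$.

As $K_0\ne\{0\}$, there is $v\in K'$ with $[f,v]>0$. For large $n$, the functions of Lemma 3 satisfy
$$v_n\in K,\qquad [f,v_n]\ge\tfrac12[f,v],\qquad a_{e_n}(v_n)\le CL_n^{1/2}.$$
Since $0\in K$, we may compare $u_n$ with $\tau L_n^{-1/2}v_n$. For a small fixed $\tau>0$ we get
$$-\|f\|_{V^*}\|u_n\|\le F_{e_n}(u_n)\le F_{e_n}(\tau L_n^{-1/2}v_n)\le-cL_n^{-1/2}$$
with $c>0$. This contradicts the choice of $L_n$. ∎

## 5. The Set of Optimal Controls

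We return to the general space $V$ of Section 1.

**Theorem 4.** *Assume one of the following.*

*(a) $\varphi\le0$, $\mathscr C\in L(V,\mathscr H)$ is arbitrary, and $y^*$ is the projection of $z_d$ onto the closed convex set $\mathscr CK_0$.*

*(b) $\varphi$ is continuous in $\Omega$ and positive somewhere, $\mathscr C$ is the imbedding of $V$ in $\mathscr H=L_2(\Omega)$, and $y^*=\max(z_d,\varphi)$.*

*Then*

$$(30)\qquad \sup_{e\in X_M}\|\mathscr Cu(e)-y^*\|^2_{\mathscr H}\le\min_{U_{ad}(M)}J-\|y^*-z_d\|^2_{\mathscr H}\to0\qquad(M\to\infty).$$

**Proof.** Let $Y$ be the closure of $\mathscr Cu(\mathscr E)$ in $\mathscr H$. In case (a), $Y=\mathscr CK_0$ by Theorem 1 and the weak compactness of $K_0$. In case (b), $Y=\{v\in L_2(\Omega):v\ge\varphi\}$. In both cases $Y$ is convex and $y^*$ is its point nearest to $z_d$. Therefore
$$\|y-y^*\|^2_{\mathscr H}\le\|y-z_d\|^2_{\mathscr H}-\|y^*-z_d\|^2_{\mathscr H}\quad\text{for all }y\in Y,$$
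which gives the inequality in (30).

The sets $U_{ad}(M)$ increase with $M$, and their union lies between $\mathscr E_1$ and $\mathscr E$. By Theorem 1 the minimal costs converge to the squared distance from $z_d$ to $Y$. ∎

**Remark.** Neither the limit nor its proof changes if we add a volume constraint $\int_\Omega e\,dx\le v_0$ with any $v_0>m|\Omega|$, because $\mathscr E_\varepsilon$ satisfies it for small $\varepsilon$. The construction does use the absence of a fixed pointwise upper bound on $e$. The theorems concern the model (1) adopted in [2]. We make no claim about the three-dimensional behaviour of such tall and narrow ribs.

## 6. The Example

We show that the uniqueness of the limit deflection does not pass to the thickness.

Let $\Omega$ be the unit disc, $V=H_0^2(\Omega)$, $f\equiv1$ and $\varphi\equiv-1$. Let $\mathscr C$ be the imbedding in $L_2(\Omega)$, and use the rotation invariant $H^2$-norm in (4). Take a radial $z\in C_0^\infty(\Omega)$ with $\int_\Omega z\,dx>0$ and $z(0)<0$. For small $\tau>0$ the target $z_d=\tau z$ belongs to $K_0$. It asks the centre of a uniformly loaded plate to move against the load. By Theorem 4,

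$$(31)\qquad \min_{U_{ad}(M)}J\to0\qquad(M\to\infty).$$

Let $e$ be radial. By uniqueness, $u=u(e)$ is radial, say $u(x)=U(|x|)$. Put
$$\hat u(x)=\int_{|x|}^1|U'(r)|\,dr.$$
The eigenvalues of $D^2u$ are $U''$ and $U'/r$, and $U''=0$ a.e. on $\{U'=0\}$. Hence $D^2\hat u=\pm D^2u$ a.e. in the punctured disc. A point is removable for $H^2$, so $\hat u\in H_0^2(\Omega)$ and $a_e(\hat u)=a_e(u)$.

Since $\hat u\ge u$, we have $\hat u\in K$ and $F_e(\hat u)\le F_e(u)$. Thus $u=\hat u\ge0$, and

$$(32)\qquad J(e)\ge\int_\Omega\min(z_d,0)^2\,dx>0\quad\text{for every radial }e\in\mathscr E.$$

By (31) and (32), for all sufficiently large $M$ no optimal thickness is radial. The set $X_M$ is closed and invariant under rotations, so each of its points lies on a topological circle of distinct optimal controls. It is not convex, since otherwise it would contain the radial average of such a circle. Nevertheless, the deflections of all these controls converge in $L_2(\Omega)$ to the single function $z_d$ as $M\to\infty$.

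## Summary

The paper determines the closure of the deflections of a Kirchhoff plate with an obstacle when the thickness is bounded only from below. For a nonpositive obstacle the $H^2$-closure is the convex set given by one energy inequality. For a continuous obstacle which is positive somewhere, the $L_2$-closure consists of all functions above the obstacle. This identifies the limit of the $L_2$-tracking problem as the bound on the controls tends to infinity. All weak limits of the Green operators are also found. The limits are reached by changes of the minimal thickness which are small in $H^s$, $s<1/6$, and this exponent is sharp for the clamped plate.
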